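# Detecting an unrecorded order effect in the Bradley–Terry model with a growing number of subjects

Claude

*Autonomous unpublished manuscript*

**Abstract.** An order effect $\gamma$ favours whichever subject of a pair comes first in a list, and ignoring it distorts the Bradley–Terry merits. We ask whether the effect can be discovered when the list has not been recorded. We consider $n$ subjects with bounded unknown merits, a bounded effect, one comparison per pair, and a uniformly random list independent of the merits. Let $\rho$ be the largest eigenvalue of the matrix of Bradley–Terry outcome variances. We show that $|\gamma|\sqrt\rho=\pi$ is a sharp detection threshold. At any fixed margin above it, a polynomial-time test keeps both error probabilities asymptotically below any prescribed constant. At any fixed margin below it, no test drives both to zero if the merits are sampled from a density of bounded variation. We also show that, with unrestricted merits, the list is identifiable only up to rotation. The threshold result is extended, for effects of order $n^{-1/2}$, to a class of periodic covariates.

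**Key words:** Bradley–Terry model, Goodness of fit, Lebedev–Milin inequality, Omitted covariate, Order effect, Sharp threshold.

**Mathematics Subject Classification:** 62J15, 62F03, 62C20.

## 1 Introduction

The result of a paired comparison often depends on more than the two subjects. A judge may prefer the item presented first, and a team may benefit from playing at home. The model of Bradley and Terry (1952) ignores such effects and explains all results by one merit $\beta_i$ per subject. Yan (2025) studied the covariate-adjusted model, in which the log-odds that $i$ beats $j$ are $\beta_i-\beta_j+z_{ij}^\top\gamma$ for an observed antisymmetric covariate $z_{ij}$.

Yan motivates the adjustment by an experiment, shown in Figure 1 of that paper. The merits are independent and uniform on $(0,1)$, each pair is compared once, and $z_{ij}=1$ whenever $i$ precedes $j$ in the list of subjects. If this covariate is omitted, the error of the fitted merits does not vanish as $n$ grows. If it is included, $\gamma$ can be estimated at the rate $1/n$.

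This remedy requires the list. Suppose that only the results survive, with the subjects labelled at random. *Can the analyst discover that an order effect was present, and how large must it be?*

The merits hide most of the evidence. Early subjects win more often, but so do strong subjects. What the merits cannot absorb turns out to be a sawtooth function of the positions, arranged on a circle. Our contributions are as follows.

- We determine all parameter values that give the same winning probabilities. They correspond to the $n$ rotations of the list, and each nontrivial rotation shifts a block of merits by $2\gamma$ (Proposition 1).
- For bounded merits, one comparison per pair and a uniformly random list, we find the exact detection threshold $|\gamma|\sqrt\rho=\pi$. Below it, no test is consistent when the merits are sampled from a density of bounded variation (Theorem 1). This covers the merit distribution in Yan's experiment.
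- In the same design, we construct a test that works at any fixed margin above the threshold, uniformly over bounded merits and effects (Theorem 2). It fits no model and runs in polynomial time for a fixed margin and error level.
- For effects of order $n^{-1/2}$, we extend the threshold to periodic covariates whose $k$th Fourier coefficient is at most $1/k$ times the first (Theorem 3). One example is an unrecorded home and away assignment.

### 1.1 Related work

The closest work is Kunisky, Spielman and Yu (2024). They test a uniformly random tournament against one that favours a hidden ranking, which is our problem with all merits *known* to be equal. Their detection threshold has order $n^{-3/4}$. They also show that the top eigenvalue of the tournament matrix separates only at $\gamma=\pi/\sqrt n$, on our log-odds scale, so it is far from optimal there. With unknown merits, we find that the threshold has order $n^{-1/2}$ and is determined by an eigenvalue after all.

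Makur and Singh (2024) test the Bradley–Terry model against general alternatives. They find the critical radius $(nk)^{-1/2}$, up to constant factors, for $k$ comparisons per pair; see also the lower bounds of Seshadri and Ugander (2019). Singh and Davidov (2026) develop lack-of-fit tests for cardinal comparisons, and Dong et al. (2024) treat identifiability and estimation with observed covariates. We have not found an exact detection constant against the composite Bradley–Terry null in this literature.

Several of our tools are borrowed. Splitting a covariate into a merit part and a cyclic part is the Hodge decomposition of Jiang et al. (2011). Triangle statistics go back to Kendall and Babington Smith (1940), and Georgakopoulos and Tyros (2016) use triangles to test the Bradley–Terry condition. Signed cycles are used for network testing by Banerjee (2018) and Jin, Ke and Luo (2021).

Our lower bound follows the second moment approach to spiked matrices of Perry et al. (2016). Thresholds involving the top eigenvalue of a noise profile appear in Guionnet et al. (2022). Mun and Rosenzweig (2026) use a Lebedev–Milin inequality to locate phase transitions of mean-field models on the circle. Here it controls an exponential moment with infinitely many frequencies and unequal variances.

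Section 2 describes the model, Section 3 gives the main results, and Section 4 extends them. Section 5 evaluates the threshold numerically and Section 6 lists open problems. The proofs are in the Appendix.

## 2 Model and identifiability

Label the subjects $1,\dots,n$. Let $A_{ij}=1-A_{ji}$ indicate that $i$ beats $j$, and put $A_{ii}=1/2$. The subjects are listed in decreasing order of distinct positions $x_i\in(0,1)$. With $\mu(t)=e^t/(1+e^t)$, the model is

$$\mathbb P(A_{ij}=1\mid x)=\mu(\beta_i-\beta_j+\gamma z_{ij}),\qquad z_{ij}=\operatorname{sign}(x_i-x_j).\tag{1}$$

Let $s$ be the odd function of period one with $s(t)=1-2t$ on $(0,1)$. Then

$$z_{ij}=2x_i-2x_j+s(x_i-x_j),\qquad s(t)\sim\sum_{k\ge1}\frac{2}{\pi k}\sin(2\pi kt).\tag{2}$$

Thus the order effect replaces $\beta_i$ by the apparent merit $\beta_i+2\gamma x_i$ and leaves the remainder $\gamma s(x_i-x_j)$. This remainder depends on the positions only as points of a circle.

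Changing the sign of $\gamma$ and reversing the list leaves (1) unchanged, so the following result covers all nonzero effects.

**Proposition 1.** *Let $n\ge3$, $\gamma>0$ and $\gamma'\ge0$, with unrestricted merits. The parameters $(\beta,\gamma)$ with one list and $(\beta',\gamma')$ with another give the same winning probabilities if and only if $\gamma'=\gamma$ and, for some $0\le k<n$:*

1. *the second list is obtained by moving the first $k$ subjects of the first list to its end;*
2. *up to a common constant, $\beta'$ is obtained by adding $2\gamma$ to the merits of these $k$ subjects.*

Every merit difference therefore has two possible values, $2\gamma$ apart, however often the comparisons are repeated. This makes it important to know whether $\gamma=0$. We study that question under the following assumptions.

**Assumption 1.** Each pair is compared once, and the results are independent given the merits and the positions. For a fixed $B>0$, we have $\beta\in\Theta_n=[-B,B]^n$ and $|\gamma|\le B$.

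**Assumption 2.** The positions are unobserved, independent and uniform on $(0,1)$, and independent of the merits.

Write $\mathbb P_{\beta,\gamma}$ for the resulting law of $A$. A test $\psi$ is a $\{0,1\}$-valued function of $A$, and

$$\operatorname{size}(\psi)=\sup_{\beta\in\Theta_n}\mathbb P_{\beta,0}(\psi=1).$$

## 3 Theoretical properties

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The symbols $c$ and $C$ denote positive constants that do not depend on $n$. Define

$$W(\beta)=\big(\mu'(\beta_i-\beta_j)\big)_{i,j=1}^n,\qquad \rho(\beta)=\|W(\beta)\|,\qquad \lambda(\beta,\gamma)=\frac{|\gamma|\sqrt{\rho(\beta)}}{\pi}.$$

On $\Theta_n$ we have $n\mu'(2B)\le\rho(\beta)\le n/4$.

### 3.1 Impossibility below the threshold

For the lower bound we draw the merits at random, as in Yan's experiment.

**Assumption 3.** The merits are independent with a density $f$ that has bounded variation on $\mathbb R$ and compact support in $(-B,B)$.

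Let $\mathbb P_{f,\gamma}$ be the law of $A$ in this case. Let $\rho_f$ be the largest eigenvalue of the kernel $\mu'(b-b')$ on $L^2(f)$. Then $\rho(\beta)/n\to\rho_f$ in probability, as one sees by approximating the kernel uniformly by step functions.

The proof has two stages. We first show that the apparent merits carry no information on the positions, apart from $O_p(\sqrt n)$ exceptional subjects. We then bound the second moment of the likelihood ratio given the apparent merits. All frequencies in (2) enter this moment. The Lebedev–Milin inequality shows that together they make it diverge no earlier than the first frequency does alone.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $\limsup_n n\gamma_n^2\rho_f<\pi^2$. Then every sequence of tests with $\operatorname{size}(\psi_n)\to0$ has $\mathbb P_{f,\gamma_n}(\psi_n=1)\to0$. Moreover,*

$$\liminf_{n\to\infty}\ \inf_\psi\ \{\operatorname{size}(\psi)+\mathbb P_{f,\gamma_n}(\psi=0)\}>0 .$$

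**Remark 1.** The tests may depend on $f$ and $\gamma_n$, and their running time is unrestricted. The theorem concerns power averaged over the merits. It excludes consistent testing, but not nontrivial power at a fixed level.

### 3.2 A test above the threshold

Near the threshold, the matrix of errors from estimating the winning probabilities has the same order as the signal. We therefore remove the merits by differencing. Among subjects of similar strength, the winning probabilities are nearly a row effect plus a column effect, and double centring cancels both.

Fix an integer $g\ge2$, an even integer $\ell\ge4$ and a level $\alpha\in(0,1)$.

1. Reserve the first $n_0=\lceil n^{4/5}\rceil$ labels as reference subjects. For $i>n_0$, compute $u_i=n_0^{-1}\sum_{k\le n_0}A_{ik}$.
2. Sort the other subjects by $u_i$, breaking ties by label, and cut them into consecutive groups of size $g$. Discard the incomplete group and every group in which the range of $u_i$ exceeds $n^{-1/3}$. Call the remaining groups $G_1,\dots,G_m$.
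3. Let $\Pi=\mathrm{Id}_g-g^{-1}\mathbf 1\mathbf 1^\top$. For $a\ne b$, put $Y_{ab}=\Pi\,(A_{ij})_{i\in G_a,\,j\in G_b}\,\Pi$.
4. Let $\sum^*$ run over ordered tuples $(v_1,\dots,v_\ell)$ of distinct group indices, with $v_{\ell+1}=v_1$. Compute

$$T=n^{-\ell/2}\sum\nolimits^*\operatorname{tr}\prod_{t=1}^\ell Y_{v_tv_{t+1}},\qquad V=\{n(g-1)\}^{-\ell}\sum\nolimits^*\prod_{t=1}^\ell\|Y_{v_tv_{t+1}}\|_F^2 .$$

The *cycle test* is $\psi_{\rm cyc}=1\{T^2>2\ell V/\alpha\}$.

A large order effect can influence the grouping itself, so we add a second test. For an $n\times n$ matrix $M$, define

$$\mathcal C(M)_{ij}=\sum_{k=1}^n(M_{ij}M_{jk}M_{ki}-M_{ji}M_{kj}M_{ik}).$$

The *triangle test* is $\psi_{\rm tri}=1\{\|\mathcal C(A)\|>18n^{3/2}\}$.

**Theorem 2.** *Suppose that Assumption 1 holds.*

*(1) The size of $\psi_{\rm tri}$ tends to zero. There is $C_1=C_1(B)$ such that its power tends to one, uniformly over all lists, all $\beta\in\Theta_n$ and $C_1/\sqrt n\le|\gamma|\le B$.*

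*(2) Suppose also that Assumption 2 holds. Fix $\varepsilon,\alpha\in(0,1)$, and choose $g\ge1+1/\varepsilon$ and an even $\ell\ge4$ with $(1+\varepsilon)^\ell\ge2\ell/\alpha$. Then $\psi=\max(\psi_{\rm cyc},\psi_{\rm tri})$ satisfies*

$$\limsup_{n\to\infty}\operatorname{size}(\psi)\le\alpha,\qquad \limsup_{n\to\infty}\ \sup_{\lambda(\beta,\gamma)\ge1+\varepsilon}\mathbb P_{\beta,\gamma}(\psi=0)\le\alpha .$$

The test does not use $\beta$, $\gamma$ or $B$. Computing $T$ and $V$ directly takes $O(n^\ell)$ operations, where the exponent depends on $\varepsilon$ and $\alpha$. The two theorems together identify the threshold.

**Corollary 1.** *Under Assumptions 1 and 2, the minimax risk*

$$\inf_\psi\Big\{\operatorname{size}(\psi)+\sup_{\lambda(\beta,\gamma)\ge\lambda_0}\mathbb P_{\beta,\gamma}(\psi=0)\Big\}$$

*tends to zero if $\lambda_0>1$ and is asymptotically bounded away from zero if $0<\lambda_0<1$. If Assumption 3 also holds and $\sqrt n|\gamma_n|\to\gamma_0$, then consistent testing against $\mathbb P_{f,\gamma_n}$ is possible for $\gamma_0>\pi/\sqrt{\rho_f}$ and impossible for $\gamma_0<\pi/\sqrt{\rho_f}$.*

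## 4 Extension to periodic covariates

Our arguments near the threshold use only the following features of (2).

**Assumption 4.** The covariate is $z_{ij}=\phi(x_i)-\phi(x_j)+s(x_i-x_j)$, where $\phi$ and $s$ are fixed measurable functions. The function $\phi$ is bounded, and $s$ is odd, has period one and satisfies $|s|\le1$. The coefficients $a_k=\int_0^1s(t)\sin(2\pi kt)\,dt$ satisfy $a_1>0$ and $|a_k|\le a_1/k$ for all $k\ge1$.

**Theorem 3.** *Let the covariate in (1) satisfy Assumption 4, suppose that Assumptions 1 and 2 hold, and redefine $\lambda(\beta,\gamma)=a_1|\gamma|\sqrt{\rho(\beta)}$.*

*(1) Under Assumption 3, Theorem 1 holds with $\pi$ replaced by $1/a_1$.*

*(2) For every fixed $L$, the bounds of Theorem 2(2) hold for $\psi_{\rm cyc}$ when the alternatives are restricted to $|\gamma|\le L/\sqrt n$.*

*(3) Suppose that $\phi=0$. For any deterministic $\beta_n\in\Theta_n$ with $\limsup_n\lambda(\beta_n,\gamma_n)<1$, the law $\mathbb P_{\beta_n,\gamma_n}$ is contiguous to $\mathbb P_{\beta_n,0}$.*

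For example, place the teams at random on a circle and let each host the teams in the half circle behind it. Then $\phi=0$, $s(t)=\operatorname{sign}\sin(2\pi t)$, and $a_k=2/(\pi k)$ for odd $k$, with $a_k=0$ for even $k$. If the venues are not recorded, the threshold for the home advantage is $|\gamma|\sqrt\rho=\pi/2$. By part (3), knowing the merits would not lower it.

## 5 Numerical illustration

The numbers in this section are evaluations of the asymptotic formulas, not simulation results.

Let $f$ be uniform on $(0,1)$, as in Yan's experiment. The Rayleigh quotient of the constant function and the largest row integral of the kernel give

$$0.2402<2\log\cosh(1/2)\le\rho_f\le\tanh(1/4)<0.2450 .$$

The threshold therefore lies between $6.34/\sqrt n$ and $6.41/\sqrt n$. At $n=100$ this is about $0.64$, at which the first of two equal subjects wins about 65% of the time. An order effect of $0.45$, the size of the basketball home advantage estimated by Yan, reaches the threshold only at about $n=200$.

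For nearly equal merits the threshold is close to $2\pi/\sqrt n$. The apparent merits of the first and last subjects are then displaced from each other by about $4\pi/\sqrt n$. This is 4.4 times the usual standard error $\sqrt{8/n}$ of a merit difference. An effect too small for consistent detection can thus be large on the scale of the reported confidence intervals.

## 6 Summary and discussion

For a round robin with bounded merits and a random unrecorded list, we have located the point at which an order effect becomes detectable. Its order is $n^{-1/2}$, compared with $1/n$ for a recorded list. Polynomial-time tests work at every fixed margin above this point.

Several questions remain. First, we do not treat $\lambda=1$ or determine the best power below the threshold. Second, the exact constant requires a list independent of the merits; for arbitrary lists, Theorem 2(1) gives only a sufficient condition of the same order. Third, we do not treat sparse comparison graphs or a growing range of merits. Finally, it would be interesting to know whether the cyclic order of the list can be partly recovered as soon as $\lambda>1$.

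## Appendix: Proofs

Sections A.3–A.5 are written under Assumption 4, with $\lambda=a_1|\gamma|\sqrt{\rho}$. The order effect is the case $\phi(x)=2x$ and $a_k=1/(\pi k)$. We write $e(t)=\exp(2\pi\sqrt{-1}\,t)$.

### A.1 Proof of Proposition 1

A rotation changes $z_{ij}$ from $1$ to $-1$ when $i$ is moved and $j$ is not. It leaves the covariate unchanged within each of the two blocks. Adding $2\gamma$ to the moved merits restores all the log-odds.

Conversely, the log-odds around a triangle sum to $\gamma(z_{ij}+z_{jk}+z_{ki})=\pm\gamma$, and the sign is the cyclic orientation of $(i,j,k)$ in the list. Hence $\gamma'=\gamma$, and the two lists orient every triple alike. Rotate the first list, adjusting the merits as above, until both lists start with the same subject. The triples containing this subject show that the lists now coincide. The merits then differ by a constant. ∎

### A.2 Two exponential inequalities

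We use the first Lebedev–Milin inequality (Duren, 1983, Section 5.1). Combined with Parseval's identity, it states that for complex $c_1,\dots,c_K$,

$$\int_0^1\exp\Big(2\operatorname{Re}\sum_{k=1}^Kc_ke(kx)\Big)dx\le\exp\Big(\sum_{k=1}^Kk|c_k|^2\Big).\tag{3}$$

**Lemma 1.** *Let the $x_i$ be independent and uniform on $(0,1)$, and put $\zeta_k=(e(kx_i))_i$. If $M$ is Hermitian and positive semidefinite with $\|M\|<1$, then*

$$\mathbb E\exp\Big(\sum_{k=1}^K\frac{\zeta_k^*M\zeta_k}{k}\Big)\le\det(\mathrm{Id}-M)^{-K}\le\exp\Big(\frac{K\operatorname{tr}M}{1-\|M\|}\Big).$$

*Proof.* Let $\xi_1,\dots,\xi_K$ be independent standard complex Gaussian vectors, so that $\exp(|v|^2)=\mathbb E\exp(2\operatorname{Re}\xi_k^*v)$. The left side equals

$$\mathbb E_\xi\prod_i\int_0^1\exp\Big(2\operatorname{Re}\sum_kk^{-1/2}\,\overline{(M^{1/2}\xi_k)_i}\;e(kx)\Big)dx .$$

By (3), this is at most $\mathbb E\exp(\sum_k\xi_k^*M\xi_k)=\det(\mathrm{Id}-M)^{-K}$. The last bound follows from $-\log(1-t)\le t/(1-t)$. ∎

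The next lemma adapts the decoupling proof of the Hanson–Wright inequality (Rudelson and Vershynin, 2013).

**Lemma 2.** *Let the $X_i$ be independent. For $i<j$, let $h_{ij}=h_{ji}$ be a function of $(X_i,X_j)$ with $\mathbb E(h_{ij}\mid X_i)=\mathbb E(h_{ij}\mid X_j)=0$. Suppose that $|h_{ij}|\le c_{ij}=c_{ji}$ for constants satisfying $\max_i\sum_{j\neq i}c_{ij}\le1/8$. Then*

$$\mathbb E\exp\Big(\sum_{i<j}h_{ij}\Big)\le\exp\Big(32\sum_{i<j}c_{ij}^2\Big).$$

*Proof.* A uniformly random set of indices separates each pair with probability $1/2$. By Jensen's inequality, it suffices to bound $\mathbb E\exp(2\sum_{i\in I}\theta_i)$ for a fixed set $I$, where $\theta_i=\sum_{j\notin I}h_{ij}$.

Given $(X_j)_{j\notin I}$, the variables $\theta_i$ are independent and centred, with $|2\theta_i|\le1$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$, followed by Jensen's inequality, gives

$$\mathbb E\exp\Big(2\sum_{i\in I}\theta_i\Big)\le\mathbb E\exp(4|\theta|^2).$$

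Given $(X_i)_{i\in I}$, the vector $\theta$ is the sum of the independent centred vectors $(h_{ij})_{i\in I}$, $j\notin I$. Let the columns of $D$ be the differences between these vectors and conditionally independent copies. Let $\sigma$ be a vector of independent signs and $\xi$ a standard real Gaussian vector. Symmetrization and $\cosh t\le e^{t^2/2}$ give

$$\mathbb Ee^{4|\theta|^2}\le\mathbb Ee^{4|D\sigma|^2}=\mathbb Ee^{\sqrt8\,\xi^\top D\sigma}\le\mathbb Ee^{4|D^\top\xi|^2}=\mathbb E\det(\mathrm{Id}-8DD^\top)^{-1/2}.$$

Since $|D_{ij}|\le2c_{ij}$, Schur's test gives $\|D\|\le1/4$. Hence $\det(\mathrm{Id}-8DD^\top)^{-1/2}\le\exp(8\|D\|_F^2)$, and $\|D\|_F^2\le4\sum_{i<j}c_{ij}^2$. ∎

### A.3 The second moment

**Lemma 3.** *Fix $\varepsilon\in(0,1)$ and $L>0$. There are $C<\infty$ and $\delta_n\to0$, depending only on $\varepsilon,L,B$ and $s$, with the following property. Let $b\in\Theta_n$ satisfy $a_1^2\gamma^2\rho(b)\le1-\varepsilon$. Fix the positions in a set $J$ with $|J|\le L\sqrt n$, and let the others be independent and uniform. Let $P$ be the law of $A$ when the conditional log-odds are $b_i-b_j+\gamma s(x_i-x_j)$, and let $Q=\mathbb P_{b,0}$. Then every event $\mathcal A$ satisfies*

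$$P(\mathcal A)\le C\,Q(\mathcal A)^{1/2}+\delta_n .$$

*Proof.* We may take $n$ large. Since $\rho(b)\ge n\mu'(2B)$, we have $n\gamma^2\le\Gamma$ for a constant $\Gamma$. Put $I=J^c$, $w_{ij}=\mu'(b_i-b_j)$ and $W=(w_{ij})_{i,j\in I}$. The matrix $W$ is positive semidefinite, because the logistic density $\mu'$ has the positive Fourier transform $\pi t/\sinh(\pi t)$. Also $\|W\|\le\rho(b)$.

*Step 1: truncation.* Put $p=1+\varepsilon$, define $q$ by $1/p+3/q=1$, and let $\eta=1/(32q\Gamma)$. Let

$$s_K(t)=2\sum_{k=1}^K\tilde a_k\sin(2\pi kt),\qquad \tilde a_k=\Big(1-\frac k{K+1}\Big)a_k,$$

be the Fejér mean of $s$, so that $|s_K|\le1$. Fix $K$ so large that $r=s-s_K$ satisfies $\int_0^1|r|\le\eta$. Define

$$D_l(x)=\operatorname{diag}(e(lx_i))_{i\in I},\qquad H(x)=\sum_{0<|l|\le K}D_l(x)^*WD_l(x).$$

Let $\Omega$ be the set of position vectors for which

$$\max_{i\in I}\sum_{j\in I}|r(x_i-x_j)|\le2\eta n\qquad\text{and}\qquad\|H(x)\|\le\rho(b)+n^{3/4}.$$

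The first condition holds with probability $1-o(1)$ by Hoeffding's inequality. For the second, $H$ has the same norm as the block matrix with blocks $W^{1/2}D_{l-l'}W^{1/2}$. Its diagonal blocks equal $W$, and for $l\ne l'$,

$$\mathbb E\|W^{1/2}D_{l-l'}W^{1/2}\|_F^2=\sum_{i\in I}w_{ii}^2\le n/16 .$$

Markov's inequality now gives $\mathbb P(x\notin\Omega)=o(1)$, uniformly in the parameters.

*Step 2: expansion.* Let $P_x$ be the conditional law of $A$, and put $\mathcal L=\mathbb E_x\{1_\Omega(x)\,dP_x/dQ\}$. Then

$$P(\mathcal A)\le\{\mathbb E_Q\mathcal L^2\cdot Q(\mathcal A)\}^{1/2}+\mathbb P(x\notin\Omega),$$

so it suffices to bound $\mathbb E_Q\mathcal L^2$. Let $y$ be an independent copy of $x$, with the same fixed positions on $J$, and put

$$\Delta_{ij}(x)=w_{ij}^{-1/2}\{\mu(b_i-b_j+\gamma s(x_i-x_j))-\mu(b_i-b_j)\}.$$

Independence of the comparisons gives

$$\mathbb E_Q\mathcal L^2=\mathbb E\,1_\Omega(x)1_\Omega(y)\prod_{i<j}\{1+\Delta_{ij}(x)\Delta_{ij}(y)\}\le\mathbb E\,1_\Omega(x)1_\Omega(y)\,e^F,$$

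where $F=\sum_{i<j}\Delta_{ij}(x)\Delta_{ij}(y)$.

Abbreviate $s(x_i-x_j)$ by $s^x$, and similarly for $y$, $s_K$ and $r$. With $w_{ij}'=\mu''(b_i-b_j)$, Taylor's formula gives

$$\Delta_{ij}(x)\Delta_{ij}(y)=\gamma^2w_{ij}s^xs^y+\tfrac12\gamma^3w'_{ij}\{(s^x)^2s^y+s^x(s^y)^2\}+O(\gamma^4).$$

The remainders sum to $O(1)$, and so do the terms with both indices in $J$. Since $s^xs^y=s_K^xs_K^y+r^xs^y+s_K^xr^y$, we obtain $F=F_0+F_1+F_2+F_3+O(1)$. Here, with the first three sums over $i<j$ in $I$,

$$
\begin{aligned}
F_0&=\gamma^2\sum w_{ij}s_K^xs_K^y,\\
F_1&=\sum\{\gamma^2w_{ij}r^x+\tfrac12\gamma^3w'_{ij}(s^x)^2\}\,s^y,\\
F_2&=\sum\{\gamma^2w_{ij}r^ys_K^x+\tfrac12\gamma^3w'_{ij}(s^y)^2s^x\},\\
F_3&=\sum_{j\in I}\sum_{i\in J}\Delta_{ij}(x)\Delta_{ij}(y).
\end{aligned}
$$

By Hölder's inequality, it is enough to bound

$$\mathbb E\,1_\Omega(y)e^{pF_0},\qquad\mathbb E\,1_\Omega(x)e^{qF_1},\qquad\mathbb E\,1_\Omega(y)e^{qF_2},\qquad\mathbb Ee^{qF_3}.$$

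*Step 3: the main term.* Put $\zeta_k=(e(kx_i))_{i\in I}$ and

$$R_{k,l}=\zeta_k^*D_l(y)^*WD_l(y)\zeta_k=\sum_{i,j\in I}w_{ij}\cos\big(2\pi\{k(x_i-x_j)+l(y_i-y_j)\}\big).$$

These numbers are nonnegative. Using $2\sin u\sin v=\cos(u-v)-\cos(u+v)$ and $|\tilde a_k\tilde a_l|\le a_1^2/k$, we get

$$F_0=\gamma^2\sum_{k,l=1}^K\tilde a_k\tilde a_l(R_{k,-l}-R_{k,l})\le a_1^2\gamma^2\sum_{k=1}^K\frac{\zeta_k^*H(y)\zeta_k}{k}.$$

For $y\in\Omega$, the matrix $M=pa_1^2\gamma^2H(y)$ has norm at most $1-\varepsilon^2+O(n^{-1/4})$ and trace at most $Ka_1^2\Gamma$. Lemma 1, applied conditionally on $y$, bounds the first expectation.

*Step 4: the other terms.* Fix $x\in\Omega$. Since $s$ has period one and mean zero, the summands of $qF_1$ satisfy the centring condition of Lemma 2 as functions of $y$. They are bounded by

$$c_{ij}=q\{\gamma^2|r(x_i-x_j)|+|\gamma|^3\}.$$

The row sums are at most $2q\eta\Gamma+o(1)\le1/8$, and $\sum c_{ij}^2=O(1)$. Lemma 2 therefore bounds the second expectation. The third is bounded in the same way, by fixing $y\in\Omega$ and integrating over $x$.

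Finally, the inner sums in $F_3$ are independent over $j$, and each is $O(|J|\gamma^2)=O(n^{-1/2})$. Each has mean $\sum_{i\in J}(\mathbb E\Delta_{ij})^2=O(|J|\gamma^4)=O(n^{-3/2})$. Hoeffding's lemma bounds the last expectation. ∎

### A.4 Proofs of Theorem 1 and Theorem 3(1), (3)

Put $b_i=\beta_i+\gamma\phi(x_i)$, so that the log-odds are $b_i-b_j+\gamma s(x_i-x_j)$. Take a version of $f$ with finite pointwise variation $\operatorname{TV}(f)$, and let $h=|\gamma|\sup|\phi|$. The pairs $(b_i,x_i)$ are independent, with density

$$f(b-\gamma\phi(x))\ge\underline f(b):=\inf_{|t|\le h}f(b-t).$$

Put each $i$ independently into a set $J$, with conditional probability $1-\underline f(b_i)/f(\beta_i)$. On $\{i\notin J\}$, the pair $(b_i,x_i)$ has the subprobability density $\underline f(b)$, which does not depend on $x$. Hence, given $J$, $b$ and $(x_i)_{i\in J}$, the other positions are independent and uniform.

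The difference $f(b)-\underline f(b)$ is at most the variation of $f$ on $[b-h,b+h]$. Therefore

$$\mathbb E|J|=n\int(f-\underline f)\le2nh\operatorname{TV}(f)\le C_2\sqrt n$$

for a constant $C_2$.

For large $n$ we have $b\in\Theta_n$ and $|\rho(b)-\rho(\beta)|\le Cnh=o(n)$. Thus, for some $\varepsilon>0$, the inequality $a_1^2\gamma^2\rho(b)\le1-\varepsilon$ holds with probability tending to one. Applying Lemma 3 conditionally gives, for every $L$ and uniformly in $\psi$,

$$\mathbb P_{f,\gamma}(\psi=1)\le C(L)\operatorname{size}(\psi)^{1/2}+C_2/L+o(1).$$

Letting $n\to\infty$ and then $L\to\infty$ proves the first assertion of Theorem 1. Taking $L=2C_2$ proves the second. This also proves Theorem 3(1). Theorem 3(3) is Lemma 3 with $b=\beta_n$ and $J=\emptyset$. ∎

### A.5 The cycle statistic

Let $\mathcal F$ be the $\sigma$-field generated by the positions and the comparisons with reference subjects. Define

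$$\tau_n=(1-1/g)^\ell\operatorname{tr}\{(W(\beta)/n)^\ell\},\qquad\kappa=2(-1)^{\ell/2}\sum_{k\ge1}a_k^\ell .$$

The numbers $\tau_n$ are bounded above and bounded away from zero.

**Lemma 4.** *Under Assumptions 1, 2 and 4, along any sequence with $\beta\in\Theta_n$ and $\gamma=O(n^{-1/2})$,*

$$V=\tau_n+o_p(1),\qquad T=(n\gamma^2)^{\ell/2}\kappa\tau_n+U+o_p(1),$$

*where $\mathbb E(U^2\mid\mathcal F)=2\ell\tau_n+o_p(1)$.*

*Proof. Step 1: the groups.* The function $\bar\mu(t)=n_0^{-1}\sum_{k\le n_0}\mu(t-\beta_k)$ has derivative at least $\mu'(2B)$ on $[-B,B]$. We have $\mathbb E(u_i\mid x)=\bar\mu(\beta_i)+O(\gamma)$. By Hoeffding's inequality, the event

$$\max_{i>n_0}|u_i-\bar\mu(\beta_i)|\le n^{-1/3}$$

has probability tending to one. It belongs to $\mathcal F$, and the conditional calculations below are made on it. On this event, the merits within each retained group differ by $O(n^{-1/3})$.

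The ranges of $u_i$ over the consecutive groups sum to at most one, so at most $n^{1/3}+1$ groups are discarded. Hence $mg=n-o(n)$. Let $\omega_{ab}=\mu'(\beta_i-\beta_j)$, where $i$ and $j$ are the smallest labels in $G_a$ and $G_b$. It follows that

$$\Lambda:=n^{-\ell}(g-1)^\ell\sum\nolimits^*\prod_t\omega_{v_tv_{t+1}}=\tau_n+o(1).\tag{4}$$

*Step 2: the blocks.* Given $\mathcal F$, the blocks $Y_{ab}$, $a<b$, are independent, and $Y_{ba}=-Y_{ab}^\top$. The results in each block are independent, with variances $\omega_{ab}+o(1)$.

Expand $\mu(\beta_i-\beta_j+\gamma z_{ij})$ to first order around the merit difference defining $\omega_{ab}$. Double centring removes every term that depends only on the row or only on the column, including the terms with $\phi$. Therefore

$$\bar Y_{ab}:=\mathbb E(Y_{ab}\mid\mathcal F)=\gamma\omega_{ab}\Pi S_{ab}\Pi+O(n^{-2/3})=O(n^{-1/2}),\tag{5}$$

where $S_{ab}=(s(x_i-x_j))_{i\in G_a,j\in G_b}$.

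Also, $\mathbb E(\|Y_{ab}\|_F^2\mid\mathcal F)=(g-1)^2\omega_{ab}+o(1)$, so $\mathbb E(V\mid\mathcal F)=\Lambda+o(1)$. Changing one block changes $V$ by $O(n^{-2})$. The Efron–Stein inequality gives $\operatorname{Var}(V\mid\mathcal F)=O(n^{-2})$, which proves the claim for $V$.

*Step 3: terms containing noise.* Substitute $Y_{ab}=\bar Y_{ab}+E_{ab}$ in $T$. Collect the terms according to the set of unordered pairs $\{a,b\}$ that contribute a factor $E_{ab}$. Different sets give conditionally orthogonal terms.

Let $U$ be the sum of the terms with $\ell$ noise factors. Each unoriented cycle corresponds to $2\ell$ tuples, and these have equal traces because $\ell$ is even. Expanding one trace in the independent centred results shows that its conditional second moment is

$$\|\Pi\|_F^{2\ell}\prod_t\omega_{v_tv_{t+1}}+o(1).$$

Since $\|\Pi\|_F^2=g-1$, we obtain $\mathbb E(U^2\mid\mathcal F)=2\ell\Lambda+o(1)$.

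Any other nonempty set of pairs consists of $k<\ell$ edges forming $d\ge1$ vertex-disjoint paths. There are $O(n^{k+d})$ such sets, and each lies in $O(n^{\ell-k-d})$ cycles. By (5), its contribution to $T$ is

$$O\big(n^{-\ell/2}\,n^{\ell-k-d}\,n^{-(\ell-k)/2}\big)=O(n^{-k/2-d}).$$

The total conditional second moment of these terms is thus $O(n^{-1})$.

*Step 4: the mean.* By (5), the terms without noise sum to $(n\gamma^2)^{\ell/2}Z+O(n^{-1/6})$, where

$$Z=n^{-\ell}\sum\nolimits^*\Big(\prod_t\omega_{v_tv_{t+1}}\Big)\operatorname{tr}\prod_t(S_{v_tv_{t+1}}\Pi).$$

It remains to show that $Z-\kappa\Lambda\to0$ in probability.

First suppose that the groups are independent of the positions. In the expanded trace, a term has mean zero unless its two indices from each group coincide, because $s$ has mean zero. Given the groups, the expected trace is therefore

$$(\operatorname{tr}\Pi)^\ell\int_{[0,1]^\ell}\prod_ts(t_t-t_{t+1})\,dt_1\cdots dt_\ell=(g-1)^\ell\kappa,$$

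where $t_{\ell+1}=t_1$. Indeed, the integral is the sum of the $\ell$th powers of the Fourier coefficients $\pm\sqrt{-1}\,a_k$ of $s$. Changing one position changes $Z$ by $O(1/n)$. For fixed $\delta>0$, McDiarmid's inequality shows that the event $\mathcal E=\{|Z-\kappa\Lambda|>\delta\}$ has probability at most $2e^{-c\delta^2n}$.

Now let $P_0$ be the true joint law of the positions and the reference comparisons. Let $Q_0$ be their joint law when $\gamma=0$. The preceding bound applies under $Q_0$, and

$$\operatorname{KL}(P_0\|Q_0)\le Cnn_0\gamma^2=O(n^{4/5}).$$

The data processing inequality gives

$$P_0(\mathcal E)\le\frac{\operatorname{KL}(P_0\|Q_0)+\log2}{\log\{1/Q_0(\mathcal E)\}}\to0 .$$

Together with (4), this completes the proof. ∎

*Proof of Theorem 3(2).* It suffices to argue along an arbitrary sequence of admissible parameters. Put $t_n=(2\ell\tau_n/\alpha)^{1/2}$. By Lemma 4 and the conditional Chebyshev inequality, an event of the form $\{|U|\ge t_n-o_p(1)\}$ has probability at most $\alpha+o(1)$.

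When $\gamma=0$, rejection implies such an event. When $\lambda\ge1+\varepsilon$, the bounds $|\kappa|\ge2a_1^\ell$ and $\operatorname{tr}W(\beta)^\ell\ge\rho(\beta)^\ell$ give

$$\frac{\{(n\gamma^2)^{\ell/2}\kappa\tau_n\}^2}{2\ell\tau_n}\ge\frac2\ell\{(1-1/g)\lambda^2\}^\ell\ge\frac2\ell(1+\varepsilon)^\ell\ge\frac4\alpha .$$

The deterministic term of $T$ then has absolute value at least $2t_n$. Acceptance therefore implies $|U|\ge t_n-o_p(1)$. ∎

### A.6 Proofs of Theorem 2 and Corollary 1

Fix the list. Let $\eta_{ij}=\beta_i-\beta_j+\gamma z_{ij}$, $P_{ij}=\mu(\eta_{ij})$ and $\Xi=A-P$. For unit vectors $u$ and $v$,

$$u^\top\Xi v=\sum_{i<j}\Xi_{ij}(u_iv_j-u_jv_i),$$

and the squared coefficients sum to at most one. Apply Hoeffding's inequality on a $1/4$-net of the sphere with at most $9^n$ points. This gives

$$\mathbb P(\|\Xi\|>3\sqrt n)\le81^ne^{-9n/2}\to0 .$$

By telescoping, $u^\top\{\mathcal C(A)-\mathcal C(P)\}v$ is a signed sum of six expressions

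$$\sum_{i,j,k}u_iv_jM^{(1)}_{ij}M^{(2)}_{jk}M^{(3)}_{ki}.$$

In each, one matrix is $\pm\Xi$ and the other two have entries in $[0,1]$. If that matrix is $M^{(1)}$, each fixed $k$ contributes at most $\|\Xi\|$. If it is $M^{(2)}$, each fixed $i$ contributes at most $|u_i|\sqrt n\|\Xi\|$, and the third case is symmetric. Hence, with probability tending to one,

$$\|\mathcal C(A)-\mathcal C(P)\|\le6n\|\Xi\|\le18n^{3/2}.\tag{6}$$

Since $\mu(t)=e^{t/2}\mu'(t)^{1/2}$, we have

$$\mathcal C(P)_{ij}=2\sum_k\{\mu'(\eta_{ij})\mu'(\eta_{jk})\mu'(\eta_{ki})\}^{1/2}\sinh\{\gamma(z_{ij}+z_{jk}+z_{ki})/2\}.$$

This vanishes when $\gamma=0$, so (6) shows that the size of $\psi_{\rm tri}$ tends to zero.

Now let $\gamma>0$, reversing the list if necessary. The square roots above lie between $\mu'(3B)^{3/2}$ and $1/8$. Take $i$ among the first $\lfloor\delta n\rfloor$ subjects of the list and $j$ among the next $\lfloor\delta n\rfloor$. Then $z_{ij}+z_{jk}+z_{ki}=1$ for every later subject $k$, and this sum is at least $-1$ for all $k$.

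For a small $\delta=\delta(B)>0$, it follows that $\mathcal C(P)_{ij}\ge c\gamma n$ throughout this block. Thus $\|\mathcal C(P)\|\ge c\gamma n\lfloor\delta n\rfloor$. This exceeds $36n^{3/2}$ when $\gamma\ge C_1/\sqrt n$ for a suitable $C_1(B)$, and (6) proves Theorem 2(1). Theorem 2(2) follows by applying Theorem 3(2) with $L=C_1$ to the remaining alternatives. ∎

For Corollary 1, Theorem 2 bounds the limit superior of the minimax risk by $2\alpha$ for every $\alpha$ when $\lambda_0>1$. When $\lambda_0<1$, take any $f$ satisfying Assumption 3 and choose $\gamma_n$ with $\lambda_0<\gamma_n\sqrt{n\rho_f}/\pi=\lambda_1<1$ for a fixed $\lambda_1$. Then $\lambda(\beta,\gamma_n)\ge\lambda_0$ with probability tending to one, and Theorem 1 gives the lower bound. The last assertion follows from the two theorems, because $\lambda(\beta,\gamma_n)\to\gamma_0\sqrt{\rho_f}/\pi$ in probability. ∎
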